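\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\bi{\leftrightarrow}
\def\cS{\mathcal{S}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[]{Generating Marginal AMP Chain Graph Distributions by Marginalization and Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The independence model of a marginal AMP (MAMP) chain graph is known to arise from a directed and acyclic graph with hidden, deterministic and selection nodes. We ask whether the Gaussian distributions in the model arise in this way too. We allow any graph that explains the separations, any mechanisms and any selection of positive probability. When the deterministic relationships that explain the separations are linear, we show that the answer is given exactly by two semidefinite conditions. They hold throughout the model iff two graphs derived from the chain graph are chordal.

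For Markov networks, we also determine how large a fraction of the population the selection can retain, and we show that linear Gaussian mechanisms are optimal. Finally, we allow arbitrary deterministic relationships. For diamond-free networks, Gaussian or not, the retained fraction is then bounded through the Bethe free energy. In particular, some Gaussian distributions on the four-cycle have no explanation at all. Surprisingly, this obstruction can disappear when a fifth node is added.
\end{abstract}

\maketitle

\section{Introduction}

Marginal AMP (MAMP) chain graphs (CGs) were introduced by \citet{Pena2014} as a common extension of AMP and multivariate regression (MVR) CGs. One of his arguments in their favor is generative. By adding a deterministic error node to each variable, he obtains a directed and acyclic graph (DAG) that has the same separations as the CG once some nodes are hidden and others are selected on. The independencies in a MAMP CG may therefore be attributed to confounding and selection bias.

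In this paper, we ask whether the same attribution is possible for the data. Given a Gaussian distribution that is faithful to a MAMP CG, is there a process that generates the distribution and whose DAG explains its independencies? If so, how much of the population must the process discard? Earlier results on the first question fix the DAG or assume linear Gaussian mechanisms \citep{Lauritzen1998,DrtonYu2010,Fox2015,Kela2020}. We do neither. Our main tool is an entropy inequality that bounds the probability of selection in terms of the selected distribution. It requires no densities for the mechanisms, so it applies in the presence of deterministic nodes.

Section \ref{sec:preliminaries} fixes the notation and recalls the results that we use. Section \ref{sec:explanations} characterizes the Gaussian distributions that can be explained with linear deterministic relationships, the kind that error nodes satisfy. Section \ref{sec:rates} finds the attainable probabilities of selection for Markov networks. Section \ref{sec:nonlinear} shows what remains true, and what fails, for arbitrary deterministic relationships. Section \ref{sec:discussion} reviews related work. All the theorems are proven in the appendix.

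\section{Preliminaries}\label{sec:preliminaries}

Graphs are finite and simple. We identify nodes with random variables, and elements with singletons. If $A \ra B$, $A - B$ or $A \bi B$ is in $G$, then $A$ is respectively a parent, neighbor or spouse of $B$. We write $pa_G(B)$ for the parents of $B$. A graph $G$ over $V$ with these three types of edges is a MAMP CG when it obeys the following constraints.
\begin{itemize}
\item[{\bf C1}.] No cycle contains a directed edge and has all its directed edges pointing the same way.
\item[{\bf C2}.] No cycle consists of one bidirected edge and otherwise undirected edges.
\item[{\bf C3}.] The neighbors of a node that has a spouse are neighbors of each other.
\end{itemize}
A Markov network is a MAMP CG whose edges are all undirected. The connectivity components of $G$ are the connected components left by deleting the directed edges. We list them as $V_1, \ldots, V_m$ so that directed edges point forward, and we put $P_k = V_1 \cup \ldots \cup V_{k-1}$. Deleting the bidirected edges too leaves the undirected components.

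An inner node $B$ of a path is a triplex node if one of its two edges has an arrowhead at $B$ and neither is a directed edge out of $B$. The path is $Z$-open if (i) each triplex node is in $Z$ or has a directed path into $Z$, and (ii) each other inner node that is in $Z$ lies between two undirected edges and either has a parent outside $Z$ or has a spouse. For disjoint $X, Y, Z \subseteq V$, the separation $X \ci_G Y | Z$ means that no $Z$-open path joins $X$ and $Y$. A distribution is Markovian wrt $G$ if all the separations are independencies in it, and faithful if it has no other independencies.

In a DAG, this criterion is d-separation. The moral graph of a DAG is the undirected graph that makes each node and its parents pairwise adjacent. The set $Z$ d-separates $X$ and $Y$ iff it separates them in the moral graph of the subgraph induced by $X \cup Y \cup Z$ and their ancestors. A distribution generated recursively along a DAG is Markovian wrt it \citep{Lauritzen1990}.

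Gaussian distributions over $V$ are assumed to be regular and to have mean zero. We use the following facts from \citet[Theorem 4, Section 5.2 and Theorem 8]{Pena2014}.
\begin{itemize}
\item[{\bf F1}.] Some Gaussian distribution is faithful to $G$.
\item[{\bf F2}.] A Gaussian distribution that is Markovian wrt $G$ satisfies equations $A = \beta_A \, pa_G(A) + \epsilon^A$, where the errors of $V_k$ are independent of $P_k$. Let $\Lambda$ be the covariance matrix of the errors. Then $\Lambda_{AB}=0$ if $A$ and $B$ are in different undirected components and are not spouses. For each undirected component $U$, the matrix $(\Lambda_{UU})^{-1}$ vanishes at the pairs of distinct nodes that are not neighbors.
\item[{\bf F3}.] Let $G'$ be the MAMP CG obtained by adding $\epsilon^A \ra A$ for each $A \in V$ and moving the undirected and bidirected edges to the corresponding error nodes. Then $X \ci_G Y | Z$ iff $X \ci_{G'} Y | Z'$, where $Z' = Z \cup \{\epsilon^A : A \cup pa_G(A) \subseteq Z\}$.
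\end{itemize}

Let $F$ be an undirected graph. A set of nodes is complete if they are pairwise adjacent. We call $F$ chordal if it has no chordless cycle of length four or more, and diamond-free if each edge lies in only one maximal complete set. Triangle-free graphs are diamond-free. Let $\cS(F)$ be the space of symmetric matrices that vanish at the pairs of distinct non-adjacent nodes, with inner product $\langle M, \Sigma \rangle = \tr(M\Sigma)$. Let $\cP(F)$ be the set of sums $\sum_C M_C$, where $C$ ranges over the complete sets and $M_C$ is positive semidefinite and zero outside $C \times C$. This is a closed convex cone with nonempty interior in $\cS(F)$. Its dual cone is
\[
\cP^*(F) = \{\Sigma \in \cS(F) : \Sigma_{CC} \text{ is positive semidefinite for all complete } C\}.
\]
Let $\cP^\circ(F)$ be the set of matrices $M$ such that $M - \delta I \in \cP(F)$ for some $\delta>0$. By duality and compactness, $M \in \cS(F)$ is in $\cP^\circ(F)$ iff $\langle M, \Sigma \rangle > 0$ for all nonzero $\Sigma \in \cP^*(F)$. We need one more fact \citep{Agler1988}; see also \citet[Theorem 2.1 and Corollary 3.2]{DrtonYu2010}.
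\begin{itemize}
\item[{\bf F4}.] $\cP(F)$ contains all the positive semidefinite matrices in $\cS(F)$ iff $F$ is chordal.
\end{itemize}

\section{Explanations}\label{sec:explanations}

\subsection{Processes with Deterministic Nodes}

A \emph{process} consists of a DAG $H$ whose nodes include $V$, and a Markov kernel that generates each node from its parents. The nodes take values in arbitrary standard Borel spaces. We denote their joint distribution by $q$. A set $S$ of binary nodes outside $V$ is designated as the selection nodes, and $E$ is the event that they all equal 1. We call $r=q(E)$ the \emph{rate} of the process, and we require that $r>0$. Let $q_E = q(\cdot \,| E)$. The process \emph{generates} $p$ if $p$ is the distribution of $V$ under $q_E$.

Every distribution is generated by a complete DAG, whose parameters must then be tuned to produce the independencies. The point of the construction by \citet{Pena2014} is that the independencies follow from the DAG and the deterministic relationships. We formalize this as follows. A node is \emph{determined} by $Z \subseteq V$ if it equals a measurable function of $Z$ almost surely under $q_E$. It is \emph{linearly determined} if, moreover, it takes values in a Euclidean space and the function is affine. The process \emph{explains} the statement $X \ci Y | Z$ if $X$ and $Y$ are d-separated in $H$ by some set $D \supseteq Z \cup S$ of nodes determined by $Z$. It does so \emph{tamely} if $D$ can be chosen to consist of nodes linearly determined by $Z$.

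An explained statement holds in $p$. Indeed, $X$ and $Y$ are independent given $D$ under $q$, and hence under $q_E$, where conditioning on $D$ amounts to conditioning on $Z$.

An \emph{explanation} of $(G,p)$ is a process that generates $p$ and explains every separation in $G$. It is \emph{tame} if it explains each of them tamely. Tameness does not restrict the kernels, which may be nonlinear, non-Gaussian or singular. It covers ordinary d-separation, where $D = Z \cup S$, as well as separation by error nodes, since $\epsilon^A = A - \beta_A \, pa_G(A)$.

We call a process \emph{linear Gaussian} if (i) each node outside $S$ is a linear function of its parents plus independent, possibly degenerate, Gaussian noise, and (ii) each selection node is childless and equals 1 with probability $\exp(-Q/2)$, where $Q$ is a positive semidefinite quadratic form in its parents. Such a selection node has the same effect as conditioning a linear Gaussian child with standard normal noise on the value zero.

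\subsection{From Gaussian Distributions to Processes}

Let $p$ be Gaussian and Markovian wrt a MAMP CG $G$. Let $T$ be the set of nodes that have a spouse, and let $N = V \setminus T$. Let $F_N$ and $F_T$ be the undirected graphs over $N$ and $T$ in which two nodes are adjacent when they are neighbors or spouses in $G$. With $\Lambda$ as in F2, put
\[
\Omega = (\Lambda_{NN})^{-1}, \qquad \Gamma = \Lambda_{TN}\Omega, \qquad \Psi = \Lambda_{TT} - \Lambda_{TN} \Omega \Lambda_{NT}.
\]
Thus $\Omega$ is the precision matrix of the errors of $N$, and $\Psi$ is the residual covariance matrix when the errors of $T$ are regressed on those of $N$. For a Markov network, $\Omega$ is simply the precision matrix of $p$. The constraint C3 makes these matrices sparse.

\begin{lemma}\label{lem:sparse}
$\Omega \in \cS(F_N)$, $\Psi \in \cS(F_T)$, and $\Gamma_{AB}=0$ unless $A - B$ is in $G$.
\end{lemma}

We can now state our main result. A condition on an empty matrix is void.

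\begin{theorem}\label{the:main}
Let $p$ be Gaussian and Markovian wrt a MAMP CG $G$. The following are equivalent.
\begin{itemize}
\item[(a)] $(G,p)$ has a tame explanation.
\item[(b)] $(G,p)$ has a tame explanation that is linear Gaussian.
\item[(c)] $\Omega \in \cP^\circ(F_N)$ and $\Psi \in \cP(F_T)$.
\end{itemize}
In (b), the set $D$ can be taken to be all the nodes determined by $Z$. Moreover, $\Psi \in \cP(F_T)$ is necessary for any explanation, tame or not.
\end{theorem}

Taking all the determined nodes is precisely the separation criterion of \citet{Pena2014}. If $p$ is faithful to $G$, then the DAG in (b) is therefore Markov equivalent to $G$ under marginalization and conditioning in his sense.

\begin{corollary}\label{cor:chordal}
If $F_N$ and $F_T$ are chordal, then every Gaussian distribution that is Markovian wrt $G$ has a tame explanation. Otherwise, some Gaussian distribution that is faithful to $G$ has none.
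\end{corollary}

Condition (c) can be checked by semidefinite programming. For a triangle-free graph $F$ it is explicit. Given $M \in \cS(F)$, let $\overline{M}$ have the diagonal of $M$ and off-diagonal entries $-|M_{AB}|$. For $x \geq 0$, the minimum of $\langle M, \Sigma \rangle$ over the $\Sigma \in \cP^*(F)$ with $\Sigma_{AA}=x_A^2$ is $x^\top \overline{M} x$. Changing signs in $x$ cannot decrease this value. Hence $M \in \cP(F)$ iff $\overline{M}$ is positive semidefinite, and $M \in \cP^\circ(F)$ iff $\overline{M}$ is positive definite. The latter property is called walk-summability in the study of belief propagation \citep{Malioutov2006}.

\begin{example}
Let $G$ have the edges $A \ra B$, $C - B - D$ and $C \bi E \bi D$. \citet{Pena2014} shows that it is not Markov equivalent to any AMP or MVR CG. Here $F_N$ has no edges and $F_T$ is a path, so every Gaussian distribution in the model has a tame explanation. This fails for $A - B \bi C - D \bi A$, where $F_T$ is a four-cycle, although neither type of edge forms a cycle by itself.
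\end{example}

\begin{example}\label{exa:cycle}
Let $G$ be the undirected four-cycle. Let $\Omega$ have unit diagonal, the entry $-\rho$ on three edges, and the entry $\rho$ on the fourth. Then $\Omega$ is positive definite iff $|\rho| < 1/\sqrt{2}$, whereas there is a tame explanation iff $|\rho| < 1/2$.
\end{example}

\section{Selection Rates}\label{sec:rates}

An explanation that retains a negligible part of the population is hardly convincing. In this section, we find the rates that are attainable for a Markov network.

Let $F$ be an undirected graph with $n$ nodes. We identify a vector $u \in \mathbb{R}^n$ with the corresponding linear combination of the nodes. A basis $u_1, \ldots, u_n$ is \emph{local} for $F$ if each $u_j$ is supported on a complete set, and every unit vector can be derived from the basis by repeating the following step: Take a linear combination of vectors already derived that are all supported on one complete set. We then call $\sum_j u_j u_j^\top$ a \emph{local precision matrix} for $F$.

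For instance, let $F$ be the wheel that consists of the cycle $X_1 - X_2 - X_3 - X_4 - X_1$ and a node $X_0$ adjacent to the other four. The basis $X_1 - X_0$, $X_2 - X_1$, $X_3 - X_2$, $X_4 - X_3$, $X_4 + X_1$ is local. One first derives each difference $X_i - X_0$, and then solves for the three nodes in $\{X_0,X_1,X_4\}$.

\begin{theorem}\label{the:rate}
Let $p$ be Gaussian and Markovian wrt a Markov network $G$, and let $r>0$. Then $(G,p)$ has a tame explanation with rate at least $r$ iff there is a local precision matrix $\Omega_0$ for $G$ such that
\[
\Omega - \Omega_0 \in \cP(G) \quad \text{and} \quad \det \Omega_0 \geq r^2 \det \Omega.
\]
In that case, the explanation can be chosen to be linear Gaussian. If $G$ is triangle-free, then the local precision matrices are exactly the positive definite matrices that lie in $\cS(F)$ for some spanning forest $F$ of $G$.
\end{theorem}

Nonlinear and non-Gaussian mechanisms thus do not improve the rate of a tame explanation. On a triangle-free graph, the best strategy is to generate a spanning forest causally and create the remaining edges by selection. Each remaining edge has a cost.

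\begin{corollary}\label{cor:rate}
Let $G$ be triangle-free. Let $\kappa_{AB}$ be the correlation of $A$ and $B$ in $p$, and let $\rho_{AB}$ be their partial correlation given the other nodes. For every tame explanation of $(G,p)$ with rate $r$, there is a spanning forest $F$ of $G$ such that
\[
r \leq \exp\Big( - \sum_{A - B \text{ in } G \text{ but not in } F} |\rho_{AB}| \, (1 - |\kappa_{AB}|) \Big).
\]
\end{corollary}

For instance, on an $\ell \times \ell$ grid with $|\rho_{AB}| \geq 0.1$ and $|\kappa_{AB}| \leq 0.5$ on all the edges, the rate is at most $\exp(-(\ell-1)^2/20)$.

\section{Nonlinear Deterministic Nodes}\label{sec:nonlinear}

We now drop tameness. The condition on $\Psi$ remains necessary by Theorem \ref{the:main}, so we concentrate on Markov networks.

A \emph{consistent family} for an undirected graph assigns a distribution $\nu_C$ to each complete set $C$, so that $\nu_B$ is a marginal of $\nu_C$ whenever $B \subseteq C$. These need not be the marginals of any joint distribution. Put $\nu^C = \nu_C \otimes \bigotimes_{A \notin C} \nu_A$, which is a distribution over all the nodes. We call the family \emph{admissible} for $p$ if all the Kullback-Leibler divergences $\KL(\nu^C \| p)$ are finite. With $\mathcal{C}$ the collection of maximal complete sets, we then put
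\[
\mathcal{B}(\nu) = \sum_{C \in \mathcal{C}} \KL(\nu^C \| p) - (|\mathcal{C}|-1) \KL(\nu^\emptyset \| p).
\]
If $p$ has density $\prod_{C \in \mathcal{C}} \psi_C$, then expanding the divergences gives, whenever the integrals are finite,
\[
\mathcal{B}(\nu) = - \sum_{C \in \mathcal{C}} \big( \mathbb{E}_{\nu_C} \log \psi_C + h(\nu_C) \big) + \sum_A (d_A - 1) h(\nu_A).
\]
Here $h$ is entropy, and $d_A$ counts the members of $\mathcal{C}$ that contain $A$. This is the Bethe free energy \citep{Yedidia2005}.

\begin{theorem}\label{the:bethe}
Let $G$ be a diamond-free Markov network over non-constant variables, and let $p$ have a positive density wrt a product of probability measures. Then the rate of every explanation of $(G,p)$ satisfies
\[
\log r \leq \mathcal{B}(\nu)
\]
for every admissible family $\nu$. In particular, if $p$ is Gaussian and $(G,p)$ has an explanation, then $\Omega \in \cP(G)$.
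\end{theorem}

For these networks, tameness therefore makes no difference in Theorem \ref{the:main}, except possibly on the boundary of $\cP(G)$. The distributions in Example \ref{exa:cycle} with $|\rho|>1/2$ have no explanation of any kind. For finite state spaces, the theorem says that the rate is at most the ratio of the partition function to its Bethe approximation.

\begin{example}
Let $p(x) \propto \exp(\theta(x_1x_2 + x_2x_3 + x_3x_4 - x_4x_1))$ on $\{-1,1\}^4$ with $\theta>0$, and put $t = \tanh \theta$. The normalizing constant is $(2\cosh\theta)^4(1-t^4)$. Taking each $\nu_C$ proportional to the factor on its edge gives $r \leq 1-t^4$. This is tight up to a factor of two: Generating the first three edges as a Markov chain and selecting with probability $\exp(-\theta(x_4x_1+1))$ has rate $(1-t^4)/(1+t)$.
\end{example}

One might expect the restrictions to tame explanations and to diamond-free graphs to be artifacts of the proofs. However, they cannot both be removed.

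\begin{theorem}\label{the:wheel}
Let $G$ be the wheel of Section \ref{sec:rates}. There is a Gaussian distribution $p$ faithful to $G$ such that $(G,p)$ has an explanation although $\Omega \notin \cP(G)$.
\end{theorem}

The proof first generates a distribution on the four-cycle that Theorem \ref{the:bethe} excludes, together with an independent standard normal variable $X_0$. The digits of $X_0$ serve as a workspace that all the edges of the cycle share.

\section{Discussion}\label{sec:discussion}

We have shown that confounding and selection bias may account for the independencies of a Gaussian MAMP CG model and still fail to account for a full-dimensional set of its distributions. This does not contradict \citet{Pena2014}, whose claim concerns independence models. Rather, it shows that the generative reading of these models can be refuted from the selected population alone.

The closest work on selection is that of \citet{Lauritzen1998}. He generates every hierarchical log-linear model by selection in a particular DAG, the selection graph. He also proves an inequality for the Gaussian concentration matrices obtained from that DAG, and concludes that not all of them are obtained. Theorems \ref{the:main} and \ref{the:bethe} identify the obstruction that persists when the DAG and the mechanisms are free. More recently, \citet{Carey2025} have studied when two DAGs with hidden and selection nodes can be distinguished. We know of no earlier counterpart of our results on rates, or of Theorem \ref{the:wheel}.

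More is known about confounding. \citet{DrtonYu2010} identify $\cP(F)$ as the set of covariance matrices produced by linear Gaussian hidden parents of complete sets. \citet{Fox2015} show that a Gaussian CG model with directed and bidirected edges equals a linear Gaussian DAG model with hidden nodes iff the bidirected part is chordal. \citet{Kela2020} prove the covariance decomposition for arbitrary mechanisms in a given DAG with one hidden and one observed layer. Our proof of the condition on $\Psi$ reduces the problem to their argument. Our construction for sufficiency adapts those of \citet{RichardsonSpirtes2002} and \citet{Pena2014} by attaching the new nodes to complete sets. Lemma \ref{lem:sparse} is a parametric counterpart of the conversion of covariance-concentration graphs into ancestral graphs by \citet{Pena2013}.

Asking for an explanation without tuned parameters, over all DAGs, follows \citet{WoodSpekkens2015}, who ask it about violations of Bell inequalities. The counting numbers in our entropy inequality come from the cluster variation method \citep{Yedidia2005}. That the Gaussian Bethe free energy can be unbounded below was shown by \citet{CsekeHeskes2011}. What we add is its connection to the probability of selection.

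Our results have two limits. First, we have not characterized the distributions that have a possibly non-tame explanation for a general MAMP CG. By Theorem \ref{the:wheel}, the answer must differ from (c). Second, we require the selection to have positive probability. If one may instead evaluate any conditional density at a single point, then the condition on $\Omega$ disappears, because a child with distribution $\mathcal{N}(0, \exp(2\Omega_{AB}\epsilon^A\epsilon^B))$ has density proportional to $\exp(-\Omega_{AB}\epsilon^A\epsilon^B)$ at zero. Such a mechanism retains no positive fraction of the population.

\section*{Appendix: Proofs}

\begin{proof}[{\bf Proof of Lemma \ref{lem:sparse}}]
Let $U$ be an undirected component, $U_0 = U \cap N$ and $M = (\Lambda_{UU})^{-1}$. By C3, each node in $U \cap T$ forms a complete set with its neighbors. So $U \cap T$ splits into classes $Q$ with no undirected edges between them, such that $Q \cup \partial Q$ is complete, where $\partial Q \subseteq U_0$ is the set of neighbors of $Q$ outside $Q$. By F2, $M$ is block diagonal on $U \cap T$.

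Given the errors of $U_0$, the errors of different classes are thus independent. Their regression coefficients $-(M_{QQ})^{-1}M_{QU_0}$ vanish outside $\partial Q$. The errors of $U_0$ have precision matrix
\[
M_{U_0U_0} - \sum_Q M_{U_0Q}(M_{QQ})^{-1}M_{QU_0},
\]
which vanishes at non-adjacent pairs because each $\partial Q$ is complete.

The nodes in $U_0$ have no spouses, so their errors are uncorrelated with all the errors outside $U$. Hence $\Omega$ is block diagonal with the blocks just computed, the regressions above are the regressions on all the errors of $N$, and $\Psi_{AB} = \Lambda_{AB}$ when $A$ and $B$ are in different undirected components. The result follows from F2.
\end{proof}

The next three lemmas share the following setting. A process with rate $r$ is given, together with an undirected graph $F$ over a set $R \subseteq V$ of $n$ non-constant variables. The distribution of $R$ under $q_E$, which we denote by $p$ in these lemmas, has a positive density wrt a product of probability measures. The process explains $A \ci B | R \setminus \{A,B\}$ for all distinct $A$ and $B$ that are not adjacent in $F$. Finally, one of the following cases holds.
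\begin{description}
\item[Case I] $p$ is Gaussian and these statements are explained tamely.
\item[Case II] $F$ is diamond-free.
\end{description}
By positivity and Fubini's theorem, a node determined by each of two subsets of $R$ is determined by their intersection. So a node determined by $R$ has a smallest determining subset, which we call its \emph{support}. For an affine function, this is the set of nodes with a nonzero coefficient.

\begin{lemma}\label{lem:reduce}
There are nodes $W_1, \ldots, W_s$ of $H$, determined by $R$ and including $R \cup S$, and complete sets $C_1, \ldots, C_s$ of $F$ with the following properties. The support of $W_k$ is contained in $C_k$. Under $q$, the node $W_k$ is independent of $W_{<k} = (W_1, \ldots, W_{k-1})$ given
\[
\Pi_k = \{W_l : l<k \text{ and the support of } W_l \text{ is contained in } C_k\}.
\]
In Case I, each $W_k$ is linearly determined. In Case II, each support has at most one node.
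\end{lemma}

\begin{proof}
Restrict $H$ to $R \cup S$ and their ancestors, and let $H^m$ be its moral graph. Call a node \emph{fixed} if it is linearly determined by $R$ in Case I, or determined by $R$ in Case II. For $Y \subseteq R$, let $D_Y$ be the set of fixed nodes whose support avoids $Y$.

Let $A$ and $B$ be distinct and non-adjacent in $F$. Some subset of $D_{\{A,B\}}$ separates them in $H^m$ by assumption, and hence so does $D_{\{A,B\}}$. We claim that every fixed node $U$ with $A$ in its support lies in the component of $A$ in $H^m \setminus D_{\{A,B\}}$. Otherwise, the larger set $D_A$ separates $U$ from $A$ in $H^m$, so $U$ and $A$ are independent given $D_A$ under $q$. Since $S \subseteq D_A$, they are independent given $R \setminus A$ under $q_E$. As $U$ is a function of $R$, it is then a function of $R \setminus A$, which is a contradiction. The same claim holds for $B$, and the components of $A$ and $B$ are different. We conclude that
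\begin{itemize}
\item[($\ast$)] if two fixed nodes, possibly equal, are joined in $H^m$ by a route with no fixed inner node, then the union of their supports is complete.
\end{itemize}

In Case I, call all the fixed nodes \emph{kept}. In Case II, keep only those whose support has at most one node. Then ($\ast$) also holds with ``kept'' in place of ``fixed''. To see it in Case II, consider the fixed inner nodes of the route, if there are any. Each has a complete support with at least two nodes, which lies in a unique maximal complete set. Applying ($\ast$) to consecutive fixed nodes shows that this maximal set is the same for all of them, and that it contains the supports of both ends.

Order $H$ topologically, and let $W_1, \ldots, W_s$ be the kept nodes in this order. Let $H^m_k$ be the moral graph of the subgraph induced by the nodes up to $W_k$. Let $\Pi^0_k$ be the set of earlier kept nodes that are joined to $W_k$ in $H^m_k$ by a path with no kept inner node. This set separates $W_k$ from the other earlier kept nodes in $H^m_k$. So $W_k$ is independent of $W_{<k}$ given $\Pi^0_k$.

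The nodes adjacent to $W_k$ in $H^m_k$ are its parents, and these are pairwise adjacent. Hence any two nodes in $\Pi^0_k \cup W_k$ are joined in $H^m$ by a route with no kept inner node. The union $C_k$ of their supports is therefore complete. Since $\Pi^0_k \subseteq \Pi_k$, the result follows by weak union.
\end{proof}

Write $W_k = f_k(R)$ almost surely under $q_E$, where $f_k$ depends only on the support of $W_k$ and is affine in Case I. Through these functions, a distribution $\mu$ of $R$ induces a distribution of $(W_1, \ldots, W_s)$, which we also denote by $\mu$. Put
\[
J(\mu) = \sum_k I_\mu(W_k ; W_{<k} \,|\, \Pi_k) \geq 0,
\]
where $I_\mu$ is conditional mutual information. For each complete set $C$, including the empty set, define the counting number $c_C = \sum_{B \supseteq C} (-1)^{|B \setminus C|}$, where $B$ ranges over complete sets.

Let $\nu$ be a consistent family. Let $\phi(\mu)$ be a quantity that is finite at each $\nu^C$ and depends only on the marginal of $\mu$ on a complete set $C_0$. Then
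\begin{equation}\label{eq:count}
\sum_C c_C \, \phi(\nu^C) = \phi(\nu^{C_0}).
\end{equation}
Indeed, $\phi(\nu^C) = \phi(\nu^{C \cap C_0})$, so the left-hand side is $\sum_B \sum_{C \subseteq B} (-1)^{|B \setminus C|} \phi(\nu^{C \cap C_0})$. The inner sum vanishes unless $B \subseteq C_0$, and the remaining terms add up to $\phi(\nu^{C_0})$ by M\"obius inversion. In particular, $\sum_C c_C = 1$.

\begin{lemma}\label{lem:entropy}
If $\KL(\mu \| p)$ is finite, then so is $J(\mu)$. Moreover, every admissible family $\nu$ satisfies
\[
\log r \leq \sum_C c_C \big( \KL(\nu^C \| p) - J(\nu^C) \big).
\]
\end{lemma}

\begin{proof}
Let $\KL(\mu \| p)$ be finite. The nodes $W_1, \ldots, W_s$ include $R \cup S$. So their distribution under $\mu$ has density $r^{-1} 1_E \, (d\mu/dp)(R)$ wrt their distribution under $q$. The divergence between these two distributions is thus $\KL(\mu \| p) - \log r$. By Lemma \ref{lem:reduce} and the chain rule, which is valid on standard Borel spaces,
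\begin{equation}\label{eq:chain}
\KL(\mu \| p) - \log r = \sum_k \mathbb{E}_\mu \KL\big( \mu(W_k | W_{<k}) \,\|\, q(W_k | \Pi_k) \big) = J(\mu) + \sum_k e_k(\mu),
\end{equation}
where
\[
e_k(\mu) = \mathbb{E}_\mu \KL\big( \mu(W_k | \Pi_k) \,\|\, q(W_k | \Pi_k) \big).
\]
All the terms on the right of \eqref{eq:chain} are nonnegative, and hence finite. Moreover, $e_k(\mu)$ depends only on the marginal of $\mu$ on $C_k$. Now take $\mu = \nu^C$ in \eqref{eq:chain}, multiply by $c_C$ and add. Although some $c_C$ may be negative, \eqref{eq:count} gives $\sum_C c_C \, e_k(\nu^C) = e_k(\nu^{C_k}) \geq 0$.
\end{proof}

\begin{lemma}\label{lem:gauss}
In Case I, let $K$ be the precision matrix of $p$. There is a local precision matrix $K_0$ for $F$ such that $K - K_0 \in \cP(F)$ and $\det K_0 \geq r^2 \det K$. Moreover, $K \in \cP^\circ(F)$.
\end{lemma}

\begin{proof}
Note that $K \in \cS(F)$, because explained statements hold in $p$. We proceed in three parts.

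{\bf Part 1.} We compute $J$ for Gaussian distributions. By the span of some of the nodes $W_k$, we mean the span of the linear parts of their coordinates. For $k=1, \ldots, s$ in turn, extend a basis of the span of $\Pi_k$ to a basis of the span of $\Pi_k \cup W_k$. Let $a_1, \ldots, a_d$ be all the vectors added, in order. If $a_j$ is added at step $k$, let $L_j$ be the space spanned by $\Pi_k$ and the vectors added earlier at that step. Then $a_j \notin L_j$, and both $a_j$ and $L_j$ are supported on $C_k$. By induction, the vectors added up to step $k$ have the same span as $W_1, \ldots, W_k$. In particular, $L_j$ lies in the span of $a_{<j}$. For Gaussian $\mu$, the chain rule now gives
\[
J(\mu) = \sum_j I_\mu(a_j ; a_{<j} \,|\, L_j).
\]
If $a_j$ were in the span of $a_{<j}$, then the $j$-th term would be infinite, since $a_j \notin L_j$. However, $J(p)$ is finite by Lemma \ref{lem:entropy}. So the $a_j$ are linearly independent. They span $\mathbb{R}^n$ because the $W_k$ include $R$. Hence $d=n$, and we may rescale them so that $|\det(a_1, \ldots, a_n)|=1$.

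Put $v_j(\Sigma) = \min \{ b^\top \Sigma b : b \in a_j + L_j \}$. For $\mu = \mathcal{N}(0,\Sigma)$, the $j$-th term above is half the logarithm of $v_j(\Sigma) / \mathrm{var}(a_j | a_{<j})$. The product of the denominators is $\det \Sigma$. Since $2\KL(\mu \| p) = \langle K, \Sigma \rangle - n - \log\det K - \log\det\Sigma$, we obtain
\[
2\big(\KL(\mu \| p) - J(\mu)\big) = \langle K, \Sigma \rangle - n - \log\det K - \sum_j \log v_j(\Sigma).
\]
The term $\log\det\Sigma$ has cancelled. What remains is a sum of terms that each depend on the block of $\Sigma$ on one complete set.

Let $\mathcal{O}$ be the open cone of matrices $\Sigma \in \cS(F)$ whose blocks on complete sets are positive definite. For $\Sigma \in \mathcal{O}$, apply Lemma \ref{lem:entropy} and \eqref{eq:count} to the family $\nu_C = \mathcal{N}(0,\Sigma_{CC})$. This gives
\begin{equation}\label{eq:key}
\log(r^2 \det K) \leq \langle K, \Sigma \rangle - n - \sum_j \log v_j(\Sigma) \qquad \text{for all } \Sigma \in \mathcal{O}.
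\end{equation}
Replacing $\Sigma$ with $t\Sigma$ and letting $t \ra \infty$ shows that $\langle K, \Sigma \rangle \geq 0$ on $\mathcal{O}$.

{\bf Part 2.} We construct $K_0$. For $\eta>0$, consider the function
\[
\langle K + \eta I, \Sigma \rangle - \sum_j \log v_j(\Sigma) - \eta \sum_C \log\det \Sigma_{CC}
\]
on $\mathcal{O}$, where $C$ ranges over the nonempty complete sets. Its first term is at least $\eta \tr\Sigma$, whereas $v_j(\Sigma) \leq \|a_j\|^2 \tr\Sigma$ and $\det\Sigma_{CC} \leq (\tr\Sigma)^{|C|}$. So the function tends to infinity when $\tr\Sigma \ra \infty$, and also when $\Sigma$ approaches a boundary point of $\mathcal{O}$. It thus attains its minimum at some $\Sigma \in \mathcal{O}$.

The function $v_j$ is a Schur complement, so it is smooth. Its gradient at $\Sigma$ is $b_j b_j^\top$, where $b_j \in a_j + L_j$ is the minimizer that defines it. With $u_j = b_j / \sqrt{v_j(\Sigma)}$, stationarity reads
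\begin{equation}\label{eq:stationary}
K + \eta I = \sum_j u_j u_j^\top + \eta \sum_C (\Sigma_{CC})^{-1},
\end{equation}
where the inverses are padded with zeros. Taking the inner product with $\Sigma$ gives $\langle K, \Sigma \rangle - n \leq \eta \sum_C |C|$. Moreover, $\det \sum_j u_j u_j^\top = \prod_j v_j(\Sigma)^{-1}$, because $b_j - a_j$ is in the span of $a_{<j}$. Hence \eqref{eq:key} gives
\[
\log\det \sum_j u_j u_j^\top \geq \log(r^2 \det K) - \eta \sum_C |C|.
\]
By \eqref{eq:stationary}, the vectors $u_j$ remain bounded as $\eta \ra 0$. Pass to a subsequential limit, still denoted by $u_j$, and put $K_0 = \sum_j u_j u_j^\top$. Then $\det K_0 \geq r^2 \det K > 0$, and $K - K_0 \in \cP(F)$ because this cone is closed.

Each $u_j$ is a multiple of $a_j$ plus a vector in $L_j$. This system is triangular and $K_0$ is nonsingular, so none of the multiples is zero. Therefore, the span of $\Pi_k \cup W_k$ is spanned by $\Pi_k$ and the vectors $u_j$ of step $k$, all of which are supported on $C_k$. By induction on $k$, every vector in the span of $W_k$ can be derived from $u_1, \ldots, u_n$. This includes the unit vectors, so the basis is local.

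{\bf Part 3.} Let $\Sigma \in \cP^*(F)$ satisfy $\langle K, \Sigma \rangle \leq 0$. By Part 2, $u_j^\top \Sigma u_j = 0$ for all $j$. The vectors $u$ that are supported on a given complete set $C$ and satisfy $u^\top \Sigma u = 0$ form a subspace, namely the kernel of $\Sigma_{CC}$. So this equation holds for all the derived vectors. Then $\Sigma$ has zero diagonal, and hence $\Sigma = 0$. Consequently, $K \in \cP^\circ(F)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:main}}]
Clearly, (b) implies (a). Put $N_k = N \cap V_k$ and $T_k = T \cap V_k$. By F2, $\Omega$ and $\Psi$ are block diagonal over the connectivity components. Moreover, $\Omega_{N_kN_k}$ is a principal submatrix of the precision matrix of $P_k \cup N_k$, and $\Psi_{T_kT_k}$ is the covariance matrix of $T_k$ given $P_k \cup N_k$. Applying Lemma \ref{lem:sparse} to a faithful distribution, which exists by F1, shows that
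\begin{align}
A &\ci_G B | (P_k \cup N_k) \setminus \{A,B\} && \text{for non-adjacent } A, B \in N_k, \label{eq:sepN}\\
A &\ci_G B | P_k \cup N_k && \text{for non-adjacent } A, B \in T_k. \label{eq:sepT}
\end{align}

{\bf Part 1.} We show that (a) implies $\Omega \in \cP^\circ(F_N)$. Let $R = P_k \cup N_k$, and let $F$ join all the pairs in $R$ except those in \eqref{eq:sepN}. By Lemma \ref{lem:gauss}, the precision matrix $K$ of $R$ satisfies $K - \delta I \in \cP(F)$ for some $\delta>0$. Restricting each summand to $N_k$ gives the required decomposition of $\Omega_{N_kN_k}$.

{\bf Part 2.} We show that any explanation forces $\Psi \in \cP(F_T)$. Let $Z = P_k \cup N_k$, let $D$ be the set of all the nodes determined by $Z$, and let $\mathcal{A}$ consist of $Z \cup S$ and their ancestors in $H$. Represent each node outside $\mathcal{A}$ as a function of its parents and its own noise variable. The noise variables are independent of each other and of $\mathcal{A}$. This remains true under $q_E$ because $S \subseteq \mathcal{A}$.

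By a \emph{source} we mean either the noise variable of a node outside $\mathcal{A} \cup D$, or a connected component of the graph obtained by deleting $D$ from the moral graph of $\mathcal{A}$. These components are mutually independent given $D \cap \mathcal{A}$ under $q$. Hence the sources $\xi_1, \xi_2, \ldots$ are mutually independent given $Z$ under $q_E$.

Say that a source reaches $A \in T_k$ if there is a directed path to $A$, possibly of length zero, that starts at a node of the source and avoids $D$. Substituting recursively shows that, under $q_E$, the node $A$ is a function of $Z$ and the sources that reach it. Suppose that a source reaches both $A$ and $B$. Then a route avoiding $D$ joins them in the moral graph of $\{A,B\} \cup Z \cup S$ and their ancestors. So no set between $Z \cup S$ and $D$ d-separates them, and they are adjacent by \eqref{eq:sepT}. Thus each source reaches a complete set of $F_T$.

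With expectations taken under $q_E$, the random vectors
\[
\Delta_i = \mathbb{E}[T_k | Z, \xi_1, \ldots, \xi_i] - \mathbb{E}[T_k | Z, \xi_1, \ldots, \xi_{i-1}]
\]
are uncorrelated and add up to $T_k - \mathbb{E}[T_k | Z]$. By conditional independence, $\Delta_i$ vanishes at the nodes that $\xi_i$ does not reach. So $\Psi_{T_kT_k} = \sum_i \mathbb{E}[\Delta_i \Delta_i^\top]$ has the required form.

{\bf Part 3.} We show that (c) implies (b). Write $\Omega = \delta I + \sum_C \Omega_C$ and $\Psi = \sum_C \Psi_C$ as in the definition of the cones. Let $\epsilon^N$ be the vector of errors of $N$. Construct $H$ as follows.
\begin{itemize}
\item For $B \in N$, the node $\epsilon^B$ is parentless with distribution $\mathcal{N}(0,1/\delta)$.
\item For each complete set $C$ of $F_N$, the selection node $S_C$ has the errors of $C$ as parents. It equals 1 with probability $\exp(-(\epsilon^N)^\top \Omega_C \, \epsilon^N/2)$.
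\item For each complete set $C$ of $F_T$, the node $L_C$ is parentless with distribution $\mathcal{N}(0,\Psi_C)$.
\item For $A \in T$, put $\epsilon^A = \sum_B \Gamma_{AB} \, \epsilon^B + \sum_{C \ni A} (L_C)_A$, where $B$ ranges over the neighbors of $A$ in $N$. The nodes in these sums are the parents of $\epsilon^A$.
\item For $A \in V$, put $A = \beta_A \, pa_G(A) + \epsilon^A$, with parents $pa_G(A) \cup \epsilon^A$.
\end{itemize}
Under $q_E$, the vector $\epsilon^N$ is Gaussian with precision matrix $\Omega$ and is independent of the $L_C$. By Lemma \ref{lem:sparse}, the errors then have covariance matrix $\Lambda$, so the process generates $p$.

Let $X \ci_G Y | Z$, and let $Z'$ be as in F3. The nodes in $Z' \cup S$ are linearly determined by $Z$. Suppose that $H$ has a $(Z' \cup S)$-open path between $X$ and $Y$. Replace each subpath $\epsilon^A \ra S_C \la \epsilon^B$, $\epsilon^A \la L_C \ra \epsilon^B$ or $\epsilon^B \ra \epsilon^A$ with the edge between $\epsilon^A$ and $\epsilon^B$ in $G'$. We check the inner nodes of the resulting path. Note that a node of $V$ or an error of $T$ reaches the same nodes by directed paths in $H$ and $G'$, none of them in $S$.
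\begin{itemize}
\item A node of $V$ keeps its two edges, so it does not block the path.
\item An error of $N$ has no arrowhead in either graph. It is thus a non-triplex node in both paths, and it is outside $Z'$.
\item Let $A \in T$. If the path uses $\epsilon^A \ra A$, then $\epsilon^A$ is a non-triplex node in both paths, and it is outside $Z'$. Otherwise, it is a triplex node in $H$, so it is in $Z'$ or has a directed path into $Z'$. In $G'$, it is either a triplex node or a node with a spouse between two undirected edges. It does not block the path in either case.
\end{itemize}
So the new path is $Z'$-open in $G'$, which contradicts F3.

Finally, $p$ is regular, so neither $A$ nor $\epsilon^A$ is determined by $Z$ when $A \in V \setminus Z$. Every determined node outside $Z' \cup S$ is thus a parent of a node in $Z$ or a parentless node $L_C$. By the moral graph criterion, adding such nodes preserves d-separation.
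\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:chordal}}]
If both graphs are chordal, apply F4 to $\Psi$ and to $\Omega - \delta I$ for small $\delta$.

For the converse, consider all the parameters $(\beta,\Gamma,\Omega,\Psi)$ with the zero patterns of F2 and Lemma \ref{lem:sparse}, and with $\Omega$ and $\Psi$ positive definite. They form an open convex subset of a vector space. Each defines a Gaussian distribution, from which it is recovered as in Section \ref{sec:explanations}. An independence holds iff certain rational functions of the parameters vanish. Part 3 above uses only (c) and the zero patterns. So the functions that correspond to separations vanish on a nonempty open set, and hence everywhere. Thus all the parameters give Markovian distributions. By F1, each other independence fails for some parameter value, so the faithful distributions are dense.

If $F_N$ or $F_T$ is not chordal, then (c) fails on a nonempty open set of parameters, by F4 and because the cones $\cP$ are closed. This set contains a faithful distribution.
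\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:rate}}]
Necessity is Lemma \ref{lem:gauss} with $R=V$ and $F=G$.

For sufficiency, let $\Omega_0 = \sum_j u_j u_j^\top$ for a local basis, and let $\Omega - \Omega_0 = \sum_C M_C$. Create a parentless standard normal node for each $u_j$. For each step in a derivation of the unit vectors, create a node that is the corresponding linear combination of earlier nodes. Let each $A \in V$ copy the node of its unit vector. The node of a vector $u$ then equals $u^\top V$, and $V$ has precision matrix $\Omega_0$ under $q$. For each $C$, add a selection node with parents $C$ that equals 1 with probability $\exp(-V^\top M_C V/2)$. This process generates $p$ with rate $(\det\Omega_0 / \det\Omega)^{1/2}$.

Let $X \ci_G Y | Z$, and let $D$ consist of the nodes whose support is in $Z$, which include $S$. The supports of any node and its parents lie in one complete set. So the support of each node outside $D$ meets exactly one connected component of $G \setminus Z$. This component is the same for two such nodes that are adjacent in the moral graph. Hence $D$ d-separates $X$ and $Y$.

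Now let $G$ be triangle-free, so that each vector of a local basis is supported on a node or an edge. Let $F$ be the graph over $V$ whose edges are the supports with two nodes. Then $\Omega_0 \in \cS(F)$. Suppose that a connected component $U$ of $F$ contains a cycle. Exactly $|U|$ basis vectors are supported in $U$, and $U$ has at least $|U|$ edges. So each of these edges carries exactly one basis vector, and no single node of $U$ carries any. Call a vector good if its restriction to $U$ is a multiple, possibly zero, of one of these $|U|$ vectors. All the basis vectors are good. Since complete sets have at most two nodes, the good vectors supported on a given complete set form a subspace. Hence all the derived vectors are good. The unit vectors of $U$ are not good, which is a contradiction. So $F$ is a forest.

Conversely, let $\Omega_0 \in \cS(F)$ be positive definite, where $F$ is a forest. The distribution $\mathcal{N}(0,\Omega_0^{-1})$ factorizes along any rooting of $F$. The standardized residuals of the nodes given their parents form a local basis with $\sum_j u_j u_j^\top = \Omega_0$.
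\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:rate}}]
Take $\Omega_0$ and $F$ from Theorem \ref{the:rate}. Write $\Omega - \Omega_0 = \sum_C M_C$ and $\Sigma = \Omega^{-1}$. Applying $\log x \leq x-1$ to the eigenvalues of $\Sigma\Omega_0$ gives
\[
2 \log r \leq \log\det(\Sigma\Omega_0) \leq - \sum_C \tr(\Sigma M_C).
\]
Each trace is nonnegative. Let $C = \{A,B\}$ be an edge of $G$ that is not in $F$. The off-diagonal entry of $M_C$ is then $\Omega_{AB}$, so the product of its two diagonal entries is at least $\Omega_{AB}^2$. Hence
\[
\tr(\Sigma M_C) \geq 2 |\Omega_{AB}| \sqrt{\Sigma_{AA}\Sigma_{BB}} \, (1 - |\kappa_{AB}|) \geq 2 |\rho_{AB}| (1 - |\kappa_{AB}|),
\]
because $|\rho_{AB}| = |\Omega_{AB}| / \sqrt{\Omega_{AA}\Omega_{BB}}$ and $\Sigma_{AA}\Omega_{AA} \geq 1$ for all $A$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:bethe}}]
We are in Case II with $R=V$ and $F=G$. A complete set with at least two nodes lies in a unique maximal one. So its counting number is 1 if it is maximal, and 0 otherwise. If $|C| \leq 1$, then $\nu^C = \nu^\emptyset$. Since the counting numbers add up to 1, it follows that $\sum_C c_C \KL(\nu^C \| p) = \mathcal{B}(\nu)$ and
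\[
\sum_C c_C J(\nu^C) = \sum_{C \in \mathcal{C}} J(\nu^C) - (|\mathcal{C}|-1) J(\nu^\emptyset).
\]
The nodes in $\Pi_k \cup W_k$ are functions of $C_k$. Each other node in $W_{<k}$ is a function of a single node outside $C_k$. As $\nu^\emptyset$ is a product distribution, $J(\nu^\emptyset)=0$. The last display is thus nonnegative, and Lemma \ref{lem:entropy} gives $\log r \leq \mathcal{B}(\nu)$.

Let $p$ be Gaussian. Then $\Omega \in \cS(G)$, because explained statements hold in $p$. Take $\nu_C = \mathcal{N}(0,t\Sigma_{CC})$, where $\Sigma \in \cS(G)$ has positive definite blocks on the complete sets. By \eqref{eq:count},
\[
2\mathcal{B}(\nu) = t \langle \Omega, \Sigma \rangle - |V| \log t + \text{a constant independent of } t.
\]
This is bounded below as $t \ra \infty$, so $\langle \Omega, \Sigma \rangle \geq 0$. Such matrices $\Sigma$ are dense in $\cP^*(G)$. Hence $\Omega \in \cP(G)$.
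\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:wheel}}]
{\bf Part 1.} We first describe a gadget with four input bits $e_1, \ldots, e_4$. Bits are added modulo 2. The gadget proceeds as follows.
\begin{enumerate}
\item Draw independent fair bits $U_1, \ldots, U_4$.
\item For $i=1,2,3$, put $B_i = U_i + U_{i+1}$ if $e_i = e_{i+1}$. Otherwise, let $B_i$ be a new fair bit.
\item Put $Y = B_1 + B_2 + B_3 + U_1 + U_4$ if $e_1 \neq e_4$. Otherwise, let $Y$ be a new fair bit.
\item Put $B_0 = U_1 + e_1 Y$.
\item Accept if $B_i = U_i + U_{i+1} + (e_i + e_{i+1})Y$ for $i=1,2,3$.
\end{enumerate}
The equations in step 5 imply those used in steps 2 and 3. So there is exactly one accepted outcome for each value of $(U_1, \ldots, U_4, Y)$. Counting the fair bits drawn shows that each has probability $2^{-5-\Delta}$, where
\[
\Delta = |e_1 - e_2| + |e_2 - e_3| + |e_3 - e_4| - |e_1 - e_4| \geq 0
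\]
is computed over the integers. The gadget thus accepts with probability $2^{-\Delta}$. On acceptance,
\begin{equation}\label{eq:decode}
U_i = B_0 + \ldots + B_{i-1} + e_i Y \qquad \text{for } i = 1, \ldots, 4.
\end{equation}
Hence, given acceptance, $(B_0,B_1,B_2,B_3,Y)$ is uniformly distributed whatever the inputs are.

{\bf Part 2.} Draw $X_1, \ldots, X_4$ independently, each with density proportional to $2^{-x^2/8}$. For each $(s,t) \in \mathbb{Z}^2$, run an independent copy of the gadget in which $e_i=1$ iff $\lfloor X_i \rfloor + is > t$. Put $d_i = \lfloor X_i \rfloor - \lfloor X_{i+1} \rfloor$ and $d = d_1+d_2+d_3$. For fixed $s$, the values of $\Delta$ add up over $t$ to $\sum_{i=1}^3 |d_i - s| - |d - 3s|$. Now pair $s$ with $-s$, and use $|a-b| + |a+b| = 2b + 2(|a|-b)_+$ for $b \geq 0$. The total over all the copies is
\[
\Delta_{\rm tot} = \sum_{i=1}^3 g_1(d_i) - g_3(d), \qquad \text{where } g_k(a) = |a| + 2\sum_{s \geq 1} (|a| - ks)_+ .
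\]
For integers $a$, summing the progressions gives $g_1(a) = a^2$ and $g_3(a) = \lceil a^2/3 \rceil$.

Given $X_1, \ldots, X_4$, all the copies accept with probability $2^{-\Delta_{\rm tot}}>0$. Given this event, the bits $B_0, \ldots, B_3, Y$ of all the copies are fair, mutually independent, and independent of $X_1, \ldots, X_4$. Read them as the binary digits of a number in $[0,1]$, and let $X_0$ be its standard normal quantile. After selection, $X_0$ is standard normal and determines all these bits almost surely.

Let
\[
Q(x) = \sum_{i=1}^3 (x_i - x_{i+1})^2 - (x_1 - x_4)^2/3,
\]
which is nonnegative by the Cauchy-Schwarz inequality. The difference $Q - \Delta_{\rm tot}$ is a sum of functions $h_{ij}(x_i,x_j)$, one for each edge of the four-cycle, and each grows at most linearly. For each such edge, select additionally with probability
\[
2^{-h_{ij}(x_i,x_j) - (x_i^2+x_j^2)/16 - c},
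\]
where the constant $c$ is large enough for this to be at most 1. After all the selections, $X_0$ is still independent of $(X_1, \ldots, X_4)$, and the latter has density proportional to $2^{-Q(x) - \|x\|^2/4}$. So the process has positive rate and generates a Gaussian distribution with precision matrix $\Omega \in \cS(G)$.

Let $\Sigma$ have $\Sigma_{ii}=1$ for $1 \leq i \leq 4$, $\Sigma_{12} = \Sigma_{23} = \Sigma_{34} = 1$, $\Sigma_{14}=-1$, and no other nonzero entries apart from the symmetric ones. Then $\Sigma \in \cP^*(G)$ and
\[
\langle \Omega, \Sigma \rangle = 2 \log 2 \cdot (-4/3 + 1) < 0.
\]
Further selection nodes on the four triangles of $G$ can add any matrix in $\cP(G)$ to $\Omega$. This cone has nonempty interior, and the faithful distributions are dense by the proof of Corollary \ref{cor:chordal}. So a small addition gives a faithful distribution $p$ that still has $\langle \Omega, \Sigma \rangle < 0$, and thus $\Omega \notin \cP(G)$.

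{\bf Part 3.} To obtain a finite DAG, collect all the copies of each of $U_1, \ldots, U_4$, $B_0, \ldots, B_3$ and $Y$ into one node. For $i=1,2,3$, use one selection node to check the $i$-th equation of step 5 in all the copies. Give each node as parents the nodes that appear in its definition, where $e_i$ stands for $X_i$.

Up to symmetry, the only separations in $G$ are those of $X_1$ from $X_3$ and of $X_2$ from $X_4$, each given the other three nodes. By \eqref{eq:decode}, the set $\{X_0,X_2,X_4\}$ determines every node of the DAG other than $X_1$, $U_1$, $X_3$ and $U_3$. No node together with its parents meets both $\{X_1,U_1\}$ and $\{X_3,U_3\}$. So the determined nodes separate $X_1$ from $X_3$ in the moral graph. The same argument applies to $X_2$ and $X_4$. The process is therefore an explanation of $(G,p)$.
\end{proof}

\end{document}
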